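# DEGREES OF FREEDOM AND CONVERGENCE RATES OF LEAST SQUARES SPLINES WITH STEPWISE KNOTS

Claude

*Autonomous unpublished manuscript*

*Abstract.* The knots of a regression spline are often inserted one at a time, each at its best position, until a generalized cross validation criterion that charges $d$ degrees of freedom per knot stops decreasing. General model selection bounds call for a charge of order $\log n$. It is shown here that a constant is enough for greedy insertion. The setting is least squares with univariate splines of degree $m\ge1$, i.i.d. sub-Gaussian errors, and an increasingly fine grid of candidate knots on whose cells the design is regular. If the regression function $g_0$ is a polynomial of degree at most $m$, the first $K$ knots use $O(K+\log n)$ degrees of freedom. For a large constant $d$, the estimator is consistent for every continuous $g_0$. It converges at the rate $n^{-(m+1)/(2m+3)}$, with no logarithmic factor, if the grid has at least $n^{1/(2m+3)}$ cells and $g_0^{(m+1)}$ satisfies a nondegeneracy condition met by all analytic functions. When the number of candidates is proportional to $n$, a critical charge $0<d^*<\infty$ separates consistency from inconsistency, whereas under normal errors the exact minimizer of the same criterion is inconsistent for every $d$. The value of $d^*$ is not determined.

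*Key words and phrases:* B-spline, degrees of freedom, forward selection, generalized cross validation, knot placement, rate of convergence.

## 1. Introduction

Regression splines are usually fitted with knots chosen from the data, while most of their theory assumes that the knots are given. A standard way to choose them is the stepwise method of Friedman and Silverman (1989), which also underlies MARS (Friedman (1991)) and is close to the procedures of Stone, Hansen, Kooperberg and Truong (1997). Shi and Li (1995) computed their spline M-estimators in this way. They proved optimal rates for deterministic knots, and noted in their Remark 3.3 that the proof does not reach the knots used in the computation.

Consider the model

$$Y_i=g_0(T_i)+u_i,\qquad 1\le i\le n, \tag{1.1}$$

with $T_i\in[0,1]$. For a set $\lambda$ of interior knots, let $\mathrm{RSS}(\lambda)$ be the residual sum of squares of the least squares spline of degree $m$. The stepwise method adds and then removes single knots so as to reduce

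$$\mathrm{GCV}_d(\lambda)=\frac{n^{-1}\mathrm{RSS}(\lambda)}{\{1-(m+1+d|\lambda|)/n\}^2}. \tag{1.2}$$

The constant $d$ is the number of degrees of freedom charged for a knot. Shi and Li take $d=1$, and Friedman and Silverman take $d=3$. Constant charges have been supported by calculations for a single knot (Hinkley (1969), Owen (1991)) and by simulation (Friedman (1991), Luo and Wahba (1997)).

General theory points the other way. The most favorable $K$ knots out of $n$ candidates can absorb noise of order $K\log(n/K)$. Shen, Han and Han (2022) show that this is also the minimax order for splines with more than a few free knots. Birgé and Massart (2007) show that penalties proportional to dimension fail over such rich families of models. Accordingly, the bounds of Stone and Huang (2002) for optimized knots, and of Barron, Cohen, Dahmen and DeVore (2008) for greedy selection, pay a logarithm for each selected term. To our knowledge, even the consistency of the stepwise method with a constant charge has not been established.

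In this paper we prove that greedily placed knots cost a bounded number of degrees of freedom on average, apart from one additive logarithm and a term for the steps that produce large reductions of RSS. New knots are not required to keep any distance from old ones, beyond lying on the grid. Three consequences follow, under the conditions of Section 3.

1. With a large constant charge, the stepwise estimator is consistent. For nondegenerate smooth functions it has the rate of Stone (1982), with no logarithmic loss.
2. If the number of candidates is proportional to $n$, consistency is lost below a positive critical charge.
3. In the same situation, with normal errors, minimizing (1.2) exactly is inconsistent for every charge. Thus the constant charge works because the search is greedy.

The reason is a repulsion between knots. To fit a narrow peak of the noise, a spline needs $m+2$ knots close together. We show that the optimality conditions for the $m$th and $(m+1)$st knots of an isolated cluster conflict with each other. Unless a large reduction of RSS is involved, both can hold only if the data are unusually flat on one side of the cluster.

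The results concern the least squares member of the family studied by Shi and Li, and robust losses are not covered. Section 2 defines the estimator and Section 3 states the theorems. The proofs are in Sections 4 and 5.

## 2. Computation of the Estimator

Fix $m\ge1$, and let $p=p_n\ge2$ be an integer. The candidate knots are $j/p$, $0<j<p$. For a set $\lambda$ of candidates, $S_\lambda$ is the space of splines of degree $m$ with simple knots at $\lambda$, and $\widehat g_\lambda$ is the least squares fit from $S_\lambda$. We set (1.2) equal to $+\infty$ if $m+1+d|\lambda|\ge n$.

Start from $\lambda_0=\emptyset$. For $k=1,\dots,p-1$, let $\lambda_k=\lambda_{k-1}\cup\{s_k\}$, where $s_k$ is an unused candidate minimizing $\mathrm{RSS}(\lambda_{k-1}\cup\{s\})$. Ties may be broken by any rule. This *forward path* does not depend on $d$.

Insertion stops at $\widehat K=\widehat K(d)$, the first $k$ for which

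$$\mathrm{GCV}_d(\lambda_{k+1})\ge \mathrm{GCV}_d(\lambda_k),$$

or at $p-1$ if there is no such $k$. Knots are then deleted one at a time as long as the criterion does not increase. All that we use about the resulting set $\widehat\lambda$ is that

$$\widehat\lambda\subset\lambda_{\widehat K},\qquad \mathrm{GCV}_d(\widehat\lambda)\le \mathrm{GCV}_d(\lambda_{\widehat K}). \tag{2.1}$$

In particular, deletion may be omitted. The stepwise estimator is $\widehat g_n=\widehat g_{\widehat\lambda}$.

Put $n'=n-m-1$ and $\omega_k=d/\{n'-d(k-1)\}$. If $dk<n'$, the $k$th insertion lowers the criterion exactly when

$$\mathrm{RSS}(\lambda_{k-1})-\mathrm{RSS}(\lambda_k)>\omega_k(2-\omega_k)\,\mathrm{RSS}(\lambda_{k-1}). \tag{2.2}$$

Hence $\widehat K(d)$ is nonincreasing in $d$.

## 3. Asymptotic Theory

The design is treated as fixed. The constants in the following conditions do not depend on $n$.

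**Condition 1.** There is $c_1>0$ such that, for every cell $J=[(j-1)/p,j/p]$ and every polynomial $h$ of degree at most $m$,

$$c_1\int_Jh^2\le n^{-1}\sum_{T_i\in J}h(T_i)^2\le c_1^{-1}\int_Jh^2 .$$

**Condition 2.** The $u_i$ are i.i.d. with mean zero and variance $\sigma^2>0$, and $E\exp(tu_1/\sigma)\le\exp(c_2t^2)$ for all real $t$.

**Condition 3.** The derivative $g_0^{(m+1)}$ is continuous, and there is $c_3>0$ such that every interval $J\subset[0,1]$ has a subinterval of length $c_3|J|$ on which $|g_0^{(m+1)}|\ge c_3\sup_J|g_0^{(m+1)}|$.

**Remark 3.1.** Condition 1 holds for $T_i=(i-1)/(n-1)$ when $(n-1)/p$ is an integer not smaller than $m$. For linear splines, every interior design point may therefore be a candidate. By Chernoff's bound, it also holds with probability tending to one for an i.i.d. design with density bounded away from zero and infinity, provided that $p\log n/n\to0$.

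Condition 3 holds if $g_0^{(m+1)}$ is a polynomial times a continuous function without zeros, by Markov's inequality for polynomials. It thus holds for every $g_0$ analytic on $[0,1]$, including the test function of Shi and Li.

Let $\Pi_k$ be the hat matrix of $S_{\lambda_k}$, let $u=(u_1,\dots,u_n)'$, and define $V_k$ and $z_k\ge0$ by

$$V_k=|\Pi_ku|^2/\sigma^2,\qquad z_k^2=\{\mathrm{RSS}(\lambda_{k-1})-\mathrm{RSS}(\lambda_k)\}/\sigma^2 .$$

Thus $V_k$ is the amount of noise fitted after $k$ insertions. For knots given in advance, its mean would be $k+m+1$.

**Theorem 1.** *Assume Conditions 1 and 2, let $g_0$ be any function, and let $0<\theta\le1$. There is a constant $C$, depending only on $m,c_1,c_2$ and $\theta$, such that for every $x\ge1$, with probability at least $1-2e^{-x}$,*

$$V_K\le C\Big(K+\sum_{k=1}^Kz_k^{\theta}+\log p+x\Big)\qquad\text{for all }0\le K<p. \tag{3.1}$$

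*If $g_0$ is a polynomial of degree at most $m$, the degrees of freedom of the $K$th fit satisfy*

$$\sigma^{-2}\sum_{i=1}^n\mathrm{Cov}\{\widehat g_{\lambda_K}(T_i),Y_i\}=EV_K\le C(K+\log p). \tag{3.2}$$

Write $\|\cdot\|_{\mathcal L^2}$ for the norm of $\mathcal L^2[0,1]$. An estimator is called consistent if its $\mathcal L^2$ distance from $g_0$ tends to zero in probability.

**Theorem 2.** *Assume Conditions 1 and 2, and let $p\to\infty$. There is a constant $d_1$, depending only on $m,c_1$ and $c_2$, such that the following hold for every fixed $d\ge d_1$.*

(i) *If $g_0$ is continuous, then $\widehat K=o_P(n)$ and $\widehat g_n$ is consistent.*

(ii) *If $g_0$ is a polynomial of degree at most $m$, then $\widehat K=O_P(\log n)$ and $\|\widehat g_n-g_0\|^2_{\mathcal L^2}=O_P(\log n/n)$.*

(iii) *If Condition 3 holds and $p\ge n^{1/(2m+3)}$, then $\widehat K=O_P(n^{1/(2m+3)})$ and*

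$$\|\widehat g_n-g_0\|_{\mathcal L^2}=O_P\big(n^{-(m+1)/(2m+3)}\big).$$

**Theorem 3.** *Assume Conditions 1 and 2. Let $g_0$ be continuous and $\liminf p/n>0$.*

(i) *There is a number $d^*$ such that $\widehat g_n$ is consistent if $d>d^*$ and is not consistent if $0<d<d^*$. It satisfies $d_0\le d^*\le d_1$, where $d_0>0$ depends only on $m,c_1$ and $c_2$.*

(ii) *If the errors are normal and $\lambda^*$ minimizes $\mathrm{GCV}_d$ over all sets of candidates, then $\widehat g_{\lambda^*}$ is not consistent for any fixed $d>0$.*

**Remark 3.2.** The rate in Theorem 2(iii) is Stone's optimal rate for smoothness $m+1$, which Shi and Li obtained with deterministic knots. It is proved here for each function satisfying Condition 3. No claim is made about uniformity over a Hölder ball, or about derivatives.

**Remark 3.3.** The proofs do not give useful numerical values of $d_0$ and $d_1$, so they do not tell on which side of $d^*$ the customary charges 1 and 3 lie. As far as they show, $d^*$ may depend on $g_0$, the error law and the sequence of designs and grids. The assumption $m\ge1$ is used in an essential way. Theorem 3(ii) is an instance of the minimal penalty phenomenon of Birgé and Massart (2007), and is included for contrast.

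## 4. Proof of Theorem 1

We rescale so that the candidates are the integers in $(0,p)$. Put $x_i=pT_i$ and

$$\langle v,w\rangle=\frac pn\sum_{i=1}^nv_iw_i,$$

where a function $v$ is identified with the vector $v_i=v(x_i)$. Let $\|\cdot\|$ be the corresponding norm. Multiplying (1.1) by $(n/p)^{1/2}/\sigma$ gives $y=f+e$, where $f(x)=(n/p)^{1/2}g_0(x/p)/\sigma$ and $\langle e,v\rangle$ has variance $\|v\|^2$.

Let $P_\lambda$ be the orthogonal projection on $S_\lambda$, let $P^\perp_\lambda$ be the complementary projection, and put $r_\lambda=P_\lambda^\perp y$. A subscript $k$ stands for $\lambda_k$. Then $V_k=\|P_ke\|^2$ and $r_{k-1}-r_k=z_k\psi_k$, where $\psi_k$ is a unit vector of $S_k$ orthogonal to $S_{k-1}$.

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $m,c_1,c_2$, and $\asymp$ means equality up to such constants. Condition 1 implies $p\le n$ and

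$$\|v\|^2\asymp\int_0^pv^2\ \ \text{for splines with integer knots},\qquad \|1_J\|^2\le C(|J|+1)\ \ \text{for intervals }J. \tag{4.1}$$

Let $\phi_t(x)=(t-x)_+^m$. The space $S_\lambda$ is spanned by the polynomials of degree at most $m$ and the $\phi_t$, $t\in\lambda$. It also contains $\phi_t$ for $t\le0$ and $t\ge p$. Divided differences in $t$ are written $[t_0,\dots,t_j]\phi$. The *extended sequence* $\tau_1\le\tau_2\le\cdots$ of $\lambda$ consists of $\lambda$ and $m+1$ copies of each of $0$ and $p$.

We use three known facts. For the first two, see de Boor (1978) and DeVore and Lorentz (1993, Chapter 5). For the third, see Demko, Moss and Smith (1984).

**(F1)** The B-splines $B_j=(\tau_{j+m+1}-\tau_j)^{1/2}[\tau_j,\dots,\tau_{j+m+1}]\phi$ form a basis of $S_\lambda$. Each is nonnegative, unimodal, supported by $[\tau_j,\tau_{j+m+1}]$, and bounded by $(\tau_{j+m+1}-\tau_j)^{-1/2}$. Whatever the knots, $\int(\sum\beta_jB_j)^2\asymp\sum\beta_j^2$, and $\sum\beta_jB_j$ has no more sign changes than $(\beta_j)$. By (4.1), the matrix $(\langle B_i,B_j\rangle)$ has eigenvalues $\asymp1$. Hence $\|v\|^2\asymp\sum_j\langle v,B_j\rangle^2$ for $v\in S_\lambda$.

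**(F2)** For distinct nodes, $[t_0,\dots,t_m]\phi$ takes values in $[0,1]$. It equals 1 to the left of all the nodes and 0 to their right. Hence the difference of two such functions is bounded by 1 and vanishes outside the convex hull of their nodes.

**(F3)** If a symmetric matrix has eigenvalues in $[c,C]$ and its $(i,j)$ entry vanishes for $|i-j|>m$, then the $(i,j)$ entry of its inverse is at most $C'q^{|i-j|}$ in absolute value. Here $C'$ and $q\in(0,1)$ depend only on $m,c,C$.

**Outline of the proof.** Let $2^{l-1}\le p<2^l$. A *dyadic interval* is an interval $I=[a,a+\delta)$, $\delta\ge1$, obtained from $[0,2^l)$ by repeated halving. Call $I$ *heavy* for $\lambda$ if $I^*=[a-\delta,a+2\delta]$ contains $0$, or $p$, or at least $m+2$ knots.

The parent of a heavy interval is heavy, so the heavy intervals form a rooted tree. Let $N(\lambda)$ be its size. There are at most $4^N$ such trees of size $N$, and the usual counting argument of model selection (Barron, Birgé and Massart (1999)) gives the following bound.

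**Lemma 4.1.** *With probability at least $1-e^{-x}$, $\|P_\lambda e\|^2\le C\{N(\lambda)+x\}$ for all $\lambda$.*

For an arbitrary set of $K$ knots, $N(\lambda)$ can be of order $K\log(p/K)$. The task is to show that it is smaller on the forward path.

Let $R$ be a large power of 4, to be fixed below. For $I=[a,a+\delta)$, put

$$U=R^{1/2}\delta,\qquad L=R\delta .$$

A heavy interval is *isolated* if $(a-L,a+L)$ contains neither $0$ nor $p$, and all the knots in it lie in $[a-3\delta,a+3\delta]$. These knots, at least $m+2$ in number, are the *cluster* of $I$.

**Lemma 4.2.** *At most $C_R(|\lambda|+\log p)$ heavy intervals are not isolated, where $C_R$ depends only on $R$.*

The isolated intervals are controlled by test functions that do not depend on $y$.

**Lemma 4.3.** *For every interval $J\subset[0,p]$ with integer end points and $|J|\ge2m+2$, there is a spline $w_J$ with the following properties.*

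(i) *It vanishes off the interior of $J$, is orthogonal to the polynomials of degree at most $m$, and has at most $m+1$ sign changes. Also $\|w_J\|=1$ and $|w_J|\le C|J|^{-1/2}$.*

(ii) *If $\lambda$ has no knot in the interior of $J$, then $|\langle y,w_J\rangle|\le C|J|^{-m-1/2}\max_t|\langle r_\lambda,\phi_t\rangle|$, where $t$ runs over the integers in the closure of $J$.*

(iii) *For every $f$ and $\eta>0$, $\mathcal P\{|\langle y,w_J\rangle|\le\eta\}\le C(\eta+|J|^{-1/2})$.*

The *zones* of $I$ are $[a-U,a-U/2]$ and $[a+U/2,a+U]$. Call $I$ *flat* if both zones lie in $[0,p]$ and $|\langle y,w_J\rangle|\le R^{-1/8}$ for at least one zone $J$. The next lemma is the main step. It is deterministic, and it is the only place in this section where greediness is used.

**Lemma 4.4.** *Let $R$ exceed a sufficiently large constant. For every $y$ and $K$, the number of intervals that are isolated for $\lambda_K$ and not flat is at most $C_\theta\sum_{k\le K}z_k^\theta$, where $C_\theta$ depends only on $m,c_1$ and $\theta$.*

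**Proof of (3.1) and (3.2).** Suppose that $I$ and $I'$ are isolated for the same knot set, that $\delta\le\delta'$, and that a zone of $I$ meets a zone of $I'$. Then $|a-a'|\le2U'$, so the cluster of $I$ lies in $(a'-L',a'+L')$. It therefore lies within $3\delta'$ of $a'$, and $|a-a'|\le6\delta'$. The zones can then meet only if $U\ge U'/2-6\delta'$, which gives $\delta\ge\delta'/4$ for large $R$. Thus the zones of an isolated interval meet those of at most 113 isolated intervals, itself included.

Consequently, if half of the $N$ heavy intervals are isolated and flat, the tree contains at least $N/250$ flat intervals with disjoint zones. For a fixed family with disjoint zones, the events of being flat are independent. Each has probability at most $CR^{-1/8}$, by Lemma 4.3(iii). The probability that some tree of size $N\ge x$ contains such a family is therefore at most

$$\sum_{N\ge x}4^N2^N(CR^{-1/8})^{N/250}\le e^{-x},$$

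once $R$ is fixed large enough.

Outside this event, for every $K$, either $N(\lambda_K)<x$ or half of the heavy intervals are counted by Lemmas 4.2 and 4.4. In both cases $N(\lambda_K)$ is bounded by the right side of (3.1). Lemma 4.1 now gives (3.1).

If $g_0$ is a polynomial of degree at most $m$, then $\sum_{k\le K}z_k^2\le V_K$, so $\sum_{k\le K}z_k\le(KV_K)^{1/2}$. Taking $\theta=1$ in (3.1) yields $V_K\le C(K+\log p+x)$, and integration over $x$ bounds $EV_K$. The equality in (3.2) holds because $\Pi_K$ reproduces $g_0$. ∎

The proof of Lemma 4.4 requires a description of the direction added by one knot.

**Lemma 4.5.** *Let $t\notin\lambda$ be a candidate, and let $\ell_1\le\ell_2\le\cdots$ be its distances to the terms of the extended sequence of $\lambda$.*

(i) $\|P_\lambda^\perp\phi_t\|\asymp\ell_1\cdots\ell_m\,\ell_{m+1}^{1/2}$.

(ii) *Expand $\psi=P_\lambda^\perp\phi_t/\|P_\lambda^\perp\phi_t\|$ as $\sum\beta_jB_j$ in the basis of $S_{\lambda\cup\{t\}}$, and let $t=\tau_{j_0}$. Then $|\beta_j|\le Cq^{|j-j_0|}$.*

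**Proof.** Write $B_j=\kappa_j\phi_t$ modulo $S_\lambda$. Then $\langle\psi,B_j\rangle=\kappa_j\|P_\lambda^\perp\phi_t\|$, and $\kappa_j=0$ unless $t$ is one of the $m+2$ knots of $B_j$.

Suppose that $t$ is such a knot, and that the others are at distances $\ell_1'\le\dots\le\ell'_{m+1}$ from it. The formula for a divided difference gives

$$|\kappa_j|=\frac{(\tau_{j+m+1}-\tau_j)^{1/2}}{\ell_1'\cdots\ell'_{m+1}}\asymp\frac1{\ell_1'\cdots\ell_m'(\ell'_{m+1})^{1/2}} .$$

We always have $\ell_i'\ge\ell_i$, and for some $j$ equality holds for all $i$. Since $\sum_j\langle\psi,B_j\rangle^2\asymp1$ by (F1), part (i) follows.

The vector $(\beta_j)$ is the inverse Gram matrix applied to $(\langle\psi,B_j\rangle)$. The latter vector is bounded and vanishes unless $j_0-m-1\le j\le j_0$. Now (F3) gives (ii). ∎

**Proof of Lemma 4.4.** No constant in this proof depends on $R$. The choice of $s_k$ means that, for every candidate $t$ and every $v\in S_{\lambda_{k-1}\cup\{t\}}$,

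$$|\langle r_{k-1},v\rangle|\le z_k\|P_{k-1}^\perp v\|. \tag{4.2}$$

Let $\alpha=\langle v,\psi_k\rangle\ne0$. Substituting $r_{k-1}=r_k+z_k\psi_k$ and $\|P_{k-1}^\perp v\|^2=\alpha^2+\|P_k^\perp v\|^2$ in (4.2), we obtain

$$\mathrm{sgn}(\alpha)\langle r_k,v\rangle\le z_k\frac{\|P_k^\perp v\|^2}{2|\alpha|}. \tag{4.3}$$

Fix an isolated interval $I$. Let $\xi_1,\dots,\xi_{m+2}$ be the first $m+2$ knots of its cluster, in order of insertion, and let $\Delta\le6\delta$ be their diameter. Let $k<k'<k''$ be the steps at which $\xi_m,\xi_{m+1},\xi_{m+2}$ are inserted.

For $k\le i<k''$, let $H_i$ be the distance from $\xi_1$ to the nearest point of $\lambda_i\cup\{0,p\}$ outside the cluster. Then $H_i\ge L/2$. Let $\nu_i$ be the number of knots of $\lambda_i$ strictly between $s_i$ and $\xi_1$, and note that $\nu_k,\nu_{k'}\le m$. Put

$$A(I)=z_{k''}(\Delta/\delta)^{1/2}+\sum_{k\le i<k''}z_i\,q^{\nu_i}(L/H_i)^{1/2}. \tag{4.4}$$

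We first show that one zone $J$ of $I$ satisfies

$$|\langle y,w_J\rangle|\le CA(I)R^{-1/4}. \tag{4.5}$$

Below, $t$ is any integer with $|t-a|\le U$ that lies outside the convex hull of $\xi_1,\dots,\xi_{m+2}$. Define

$$D_t=[\xi_1,\dots,\xi_m,t]\phi,\qquad E_t=D_t-[\xi_1,\dots,\xi_{m+1}]\phi,$$

$$Q(t)=\langle r_k,D_t\rangle=\frac{\langle r_k,\phi_t\rangle}{(t-\xi_1)\cdots(t-\xi_m)} .$$

By (F2), $|E_t|\le1$ and $E_t$ vanishes outside $[a-U,a+U]$. Write $\Gamma=A(I)\delta^{1/2}$, and observe that $UH_i^{-1/2}=\delta^{1/2}(L/H_i)^{1/2}$.

*Step 1: the knot $\xi_m$.* Let $\tau'$ and $\tau''$ be the two terms of the extended sequence of $\lambda_{k-1}$ outside the cluster that are nearest to $\xi_m$. Denote their distances from $\xi_m$ by $\ell'\le\ell''$, so that $\ell'\ge H_k/2$. If both are the same end point, move $\tau''$ one unit outside $[0,p]$.

Compare $D_t$ with $[\xi_1,\dots,\xi_{m-1},\tau',\tau'']\phi\in S_{k-1}$ and with $[\xi_1,\dots,\xi_m,\tau']\phi\in S_k$. By (F2) and (4.1),

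$$\|P_{k-1}^\perp D_t\|^2\le C\ell'',\qquad \|P_k^\perp D_t\|^2\le C\ell' .$$

Apply (4.3) to

$$v=[\xi_1,\dots,\xi_{m-1},t]\phi=v_0+(t-\xi_m)D_t,\qquad v_0=[\xi_1,\dots,\xi_m]\phi\in S_k .$$

Lemma 4.5(i) gives $|\langle v_0,\psi_k\rangle|=\|P_{k-1}^\perp v_0\|\asymp\ell'(\ell'')^{1/2}$. The term $(t-\xi_m)D_t$ contributes at most $CU(\ell'')^{1/2}$ to $\alpha$, and $U/\ell'\le4R^{-1/2}$. For large $R$, therefore, $|\alpha|\ge c\ell'(\ell'')^{1/2}$ and the sign $\varepsilon$ of $\alpha$ does not depend on $t$. Dividing (4.3) by $|t-\xi_m|$ gives

$$\varepsilon\,\mathrm{sgn}(t-\xi_m)\,Q(t)\le Cz_kU(\ell'')^{-1/2}\le C\Gamma. \tag{4.6}$$

*Step 2: the knot $\xi_{m+1}$.* Apply (4.3) at step $k'$ to $v=D_t=v_0'+E_t$, where $v_0'=[\xi_1,\dots,\xi_{m+1}]\phi\in S_{k'}$. By Lemma 4.5(i), $|\langle v_0',\psi_{k'}\rangle|\asymp H_{k'}^{1/2}$, while $\|E_t\|^2\le CU$. For large $R$, $|\alpha|\ge cH_{k'}^{1/2}$ and its sign $\varepsilon'$ does not depend on $t$. Hence

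$$\varepsilon'\langle r_{k'},E_t\rangle\le Cz_{k'}UH_{k'}^{-1/2}\le C\Gamma. \tag{4.7}$$

The sign in (4.6) changes as $t$ crosses the cluster, while the sign in (4.7) does not. This is the conflict mentioned in Section 1.

*Step 3: the knot $\xi_{m+2}$.* Let $t_0$ be the integer adjacent to the hull of $\xi_1,\dots,\xi_{m+2}$ on the side where $\varepsilon\,\mathrm{sgn}(t_0-\xi_m)=\varepsilon'$. We have $E_{t_0}\in S_{\lambda_{k''-1}\cup\{t_0\}}$ and $\|E_{t_0}\|^2\le C\Delta$. Thus (4.2) gives

$$|\langle r_{k''-1},E_{t_0}\rangle|\le Cz_{k''}\Delta^{1/2}\le C\Gamma. \tag{4.8}$$

*Step 4: the intervening insertions.* For $k<i<k''$, the cluster contains at most $m+1$ knots of $\lambda_i$. A B-spline of $S_i$ that is nonzero somewhere in $[a-U,a+U]$ therefore has a knot outside the cluster, and its support has length at least $H_i/2$. Its index differs from that of $s_i$ by at least $\nu_i-C$. By (F1) and Lemma 4.5(ii), $|\psi_i|\le Cq^{\nu_i}H_i^{-1/2}$ on $[a-U,a+U]$. So, for $k\le j<k''$,

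$$|\langle r_k-r_j,E_t\rangle|\le CU\sum_{k<i<k''}z_iq^{\nu_i}H_i^{-1/2}\le C\Gamma .$$

It follows that (4.7) and (4.8) remain true with $r_k$ in place of $r_{k'}$ and $r_{k''-1}$.

*Step 5: flatness.* By (4.6), $\varepsilon'Q(t_0)\le C\Gamma$. For every $t$, Step 4 then gives

$$\varepsilon'Q(t)=\varepsilon'Q(t_0)+\varepsilon'\langle r_k,E_t\rangle-\varepsilon'\langle r_k,E_{t_0}\rangle\le C\Gamma .$$

On the side opposite to $t_0$, (4.6) reads $-\varepsilon'Q(t)\le C\Gamma$. Hence $|Q(t)|\le C\Gamma$ there, and $|\langle r_k,\phi_t\rangle|\le C\Gamma U^m$. The zone $J$ on that side contains no knot. Lemma 4.3(ii) yields $|\langle y,w_J\rangle|\le C\Gamma U^{-1/2}$, which is (4.5).

*Step 6: summation.* By (4.5), an isolated interval that is not flat has $A(I)\ge1$ when $R$ is large. It remains to prove that $\sum_IA(I)^\theta\le C_\theta\sum_{i\le K}z_i^\theta$. Since $\theta\le1$, we may raise the terms of (4.4) to the power $\theta$ separately. We fix $i$ and bound the total coefficient of $z_i^\theta$. Note that a given knot belongs to the clusters of at most seven intervals of each length.

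If $k''=i$, then $\xi_1,\dots,\xi_{m+2}$ form a run of consecutive knots of $\lambda_i$ containing $s_i$. There are at most $m+2$ such runs. Each determines $\Delta$, and the sum of $(\Delta/\delta)^{\theta/2}$ over dyadic $\delta\ge\Delta/6$ is bounded.

If $k\le i<k''$, then the knots of the cluster that belong to $\lambda_i$ form a run of length $m$ or $m+1$. For each value of $\nu_i$, there are at most $3(2m+1)$ choices of $\xi_1$ and the run. Each choice determines $H_i$, and the sum of $(L/H_i)^{\theta/2}$ over dyadic $L\le2H_i$ is bounded. Finally, $\sum_\nu q^{\theta\nu}<\infty$. ∎

**Proof of Lemma 4.1.** Call a dyadic interval a *piece* if its parent is heavy and it is either not heavy or of length one. There are at most $2N(\lambda)$ pieces. They are determined by the tree and partition $[0,2^l)$. For a piece $J$, let

$$X(J)=|J|^{-1/2}\max|\langle e,1_{J'}\rangle|,$$

where the maximum is over all subintervals $J'$ of $J$.

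Let $G_j$ be the support of $B_j$. A piece $J$ that meets $G_j$ satisfies $|J|\le|G_j|$. Otherwise $G_j\subset J^*$, and $J$ would be heavy with length greater than one. The pieces meeting $G_j$ thus have total length at most $3|G_j|$. The level sets of $B_j$ are intervals, so

$$\langle e,B_j\rangle^2\le|G_j|^{-1}\Big(\sum_{J\cap G_j\ne\emptyset}|J|^{1/2}X(J)\Big)^2\le3\sum_{J\cap G_j\ne\emptyset}X(J)^2 .$$

A piece contains at most $m+1$ knots and meets at most $C$ supports. By (F1), $\|P_\lambda e\|^2\le C\sum_JX(J)^2$.

For a fixed tree the $X(J)$ are independent. Condition 2, (4.1) and Doob's maximal inequality give $E\exp\{cX(J)^2\}\le2$. The probability that $c\sum_JX(J)^2>4N+x$ for some tree, of any size $N$, is therefore at most $\sum_{N\ge1}4^N2^{2N}e^{-4N-x}\le e^{-x}$. ∎

**Proof of Lemma 4.2.** At most $CR\log p$ dyadic intervals have $0$ or $p$ within distance $L$ of $a$. Any other heavy interval that is not isolated has a knot $s$ with $3\delta<|s-a|<L$ and a knot $s'$ with $|s'-a|\le2\delta$. Then $\delta<|s-s'|<(R+2)\delta$.

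Going from large dyadic $\delta$ to small, choose nested sets $\Lambda_\delta\subset\lambda$, each maximal among the subsets whose points are at least $\delta/2$ apart. The knots $s$ and $s'$ are at distance less than $\delta/2$ from two distinct points of $\Lambda_\delta$. These two points are less than $(R+3)\delta$ apart. One of them therefore belongs to $\Lambda_{\delta'}\setminus\Lambda_{2\delta'}$ for some $\delta'$ with $\delta\le\delta'\le2(R+3)\delta$, and it lies within $(R+1)\delta$ of $a$.

Assign the interval to this point. A knot belongs to $\Lambda_{\delta'}\setminus\Lambda_{2\delta'}$ for at most one $\delta'$, so at most $CR\log R$ intervals are assigned to it. ∎

**Proof of Lemma 4.3.** Place $2m+3$ integer knots in the closure of $J$, with spacing $\lfloor|J|/(2m+2)\rfloor$. They carry $m+2$ B-splines. Some nonzero combination of these satisfies the $m+1$ orthogonality conditions, and we normalize it to obtain $w_J$.

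By (F1) and (4.1), its B-spline coefficients are bounded. This proves (i), and shows that $w_J$ is a combination of $2m+3$ functions $\phi_t$ with coefficients at most $C|J|^{-m-1/2}$ in absolute value. In (ii), $P_\lambda y$ is a polynomial on $J$, so $\langle y,w_J\rangle=\langle r_\lambda,w_J\rangle$ and the bound follows.

Finally, $\langle e,w_J\rangle$ is a weighted sum of the $u_i/\sigma$, with variance one and weights bounded by $C|J|^{-1/2}$. The Berry–Esseen theorem gives (iii). ∎

## 5. Proofs of Theorems 2 and 3

Let $b(\lambda)=\|P_\lambda^\perp f\|^2$, so that $\|P_ky-f\|^2=b(\lambda_k)+V_k$. Let $Z(\lambda)^2$ be the largest reduction of $\|r_\lambda\|^2$ that one more knot can produce, with $Z(\lambda)=0$ if no candidate is left. Thus $Z(\lambda_k)=z_{k+1}$. Put

$$\gamma=\frac{2m+2}{2m+3},\qquad k_n=n^{1/(2m+3)} .$$

Let $J$ be as in Lemma 4.3(ii), and suppose that each of its points is within distance $H$ of $m+1$ terms of the extended sequence. Since $|\langle r_\lambda,\phi_t\rangle|\le Z(\lambda)\|P_\lambda^\perp\phi_t\|$, Lemmas 4.3(ii) and 4.5(i) give

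$$|\langle y,w_J\rangle|\le C(H/|J|)^{m+1/2}Z(\lambda). \tag{5.1}$$

We state two lemmas, whose proofs are given at the end of the section.

**Lemma 5.1.** (i) *Let $g_0$ be continuous and $p\to\infty$. For every $\eta>0$ there is a constant $C_\eta$, depending also on $g_0/\sigma$, such that with probability tending to one*

$$b(\lambda)\le\eta n+C_\eta n^{1/2}\{Z(\lambda)+(\log n)^{1/2}\}\qquad\text{for all }\lambda .$$

(ii) *If Condition 3 holds and $p\ge k_n$, then $\max_\lambda b(\lambda)/\{1+Z(\lambda)^2\}^\gamma=O_P(k_n)$.*

**Lemma 5.2.** *There are constants $d_0,c>0$, depending only on $m,c_1,c_2$, such that, with probability tending to one as $p\to\infty$, every $\lambda$ with $Z(\lambda)^2\le3d_0$ has at least $cp$ knots.*

**Proof of Theorem 2.** By (4.1), the quantities $\sigma n^{-1/2}\|P_\lambda y-f\|$ and $\|\widehat g_\lambda-g_0\|_{\mathcal L^2}$ are comparable, up to an additive multiple of the uniform distance from $g_0$ to the splines on the full grid. That distance is $o(1)$, $0$ and $O(p^{-m-1})$ in the three parts of the theorem. It is therefore enough to work with $\|\cdot\|$.

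Let $W=\max_\lambda b(\lambda)/\{1+Z(\lambda)^2\}^\gamma$. By Lemma 5.1, $W=o_P(n)$ in (i) and $W=O_P(k_n)$ in (iii). In (ii), $W=0$. We shall prove that

$$\widehat K+\|P_{\widehat\lambda}y-f\|^2=O_P(W+\log n). \tag{5.2}$$

*The fitted noise.* Fix $K$ and $\zeta\ge1$. If some $j\le K$ has $z_j^2\le\zeta$, take the first such $j$. Then

$$\sum_{k\le K,\ z_k^2\le\zeta}z_k^2\le\|(P_K-P_{j-1})y\|^2\le2b(\lambda_{j-1})+2V_K\le4W\zeta^\gamma+2V_K .$$

Hence at most $8W\zeta^{\gamma-1}+4V_K/\zeta$ indices $k\le K$ have $\zeta/2<z_k^2\le\zeta$. Take $\theta=1-\gamma$ and sum over $\zeta=2\zeta_0,4\zeta_0,\dots$. For every $\zeta_0\ge1$ this gives

$$\sum_{k\le K,\ z_k^2>\zeta_0}z_k^\theta\le C\big(W+\zeta_0^{-1/2}V_K\big). \tag{5.3}$$

Insert (5.3) in (3.1), with $x=\log n$ and $\zeta_0$ a large constant, and absorb the term in $V_K$. With probability tending to one,

$$V_K\le C(K+W+\log n)\qquad\text{for all }K. \tag{5.4}$$

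*The number of knots.* Let $K=\min(\widehat K,\lfloor\eta n\rfloor)$, where $\eta>0$ is small and may depend on $g_0/\sigma$. We have $\|e\|^2=n+o_P(n)$, $\langle f,e\rangle=o_P(n)$ and $\|f\|^2=O(n)$. Also

$$\|r_K\|\,\|e\|\ge\langle r_K,e\rangle\ge\|e\|^2+\langle f,e\rangle-\|y\|V_K^{1/2}.$$

By (5.4), a small enough $\eta$ ensures that $\|r_K\|^2\ge n/2$ with probability tending to one. Then (2.2) shows that $z_k^2>d/2$ for all $k\le K$. For $d\ge2$, (5.3) with $\zeta_0=d/2$ and (5.4) give

$$K\le CW+Cd^{-1/2}(K+W+\log n).$$

This $C$ depends only on $m,c_1,c_2$. Choose $d_1\ge2$ so that $Cd_1^{-1/2}\le1/2$. For $d\ge d_1$ we obtain $K\le C(W+\log n)=o_P(n)$. So $K=\widehat K$ with probability tending to one, which proves the bound on $\widehat K$ in (5.2).

*The error.* This part uses only $\widehat K=o_P(n)$ and holds for any $d>0$. Since insertion has stopped, (2.2) gives

$$Z(\lambda_{\widehat K})^2\le\frac{2d\,\|r_{\widehat K}\|^2}{n'-d\widehat K}=O_P(1), \tag{5.5}$$

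and so $b(\lambda_{\widehat K})=O_P(W)$. By (2.1),

$$\|P_{\widehat K}y-P_{\widehat\lambda}y\|^2=\|r_{\widehat\lambda}\|^2-\|r_{\widehat K}\|^2\le\|r_{\widehat K}\|^2\Big\{\Big(\frac{n'}{n'-d\widehat K}\Big)^2-1\Big\}=O_P(\widehat K).$$

Together with (5.4), this yields

$$\|P_{\widehat K}y-f\|^2+\|P_{\widehat\lambda}y-f\|^2=O_P(\widehat K+W+\log n), \tag{5.6}$$

and (5.2) follows. ∎

**Proof of Theorem 3.** A set with a small criterion must overfit. Indeed, if $\mathrm{GCV}_d(\lambda)\le(1-\eta)\sigma^2$, then $\|r_\lambda\|^2\le(1-\eta)n$, and

$$\|P_\lambda y-f\|\ge\|e\|-\|r_\lambda\|\ge\{\eta/2-o_P(1)\}n^{1/2}. \tag{5.7}$$

(i) Let $d^*$ be the infimum of the $d>0$ for which $\widehat K(d)=o_P(n)$. Theorem 2 gives $d^*\le d_1$. If $d>d^*$, then $\widehat K(d)=o_P(n)$ by monotonicity, and (5.6) gives consistency.

Suppose that $\widehat K(d_0)=o_P(n)$. Then (5.6) gives $\|r_{\widehat K}\|^2=n+o_P(n)$. By (5.5), $Z(\lambda_{\widehat K})^2\le3d_0$ with probability tending to one. This contradicts Lemma 5.2, since $\liminf p/n>0$. Hence $d^*\ge d_0$.

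Now let $d<d'<d^*$. For some $\eta>0$, the event $\widehat K(d')\ge K:=\lceil\eta n\rceil$ has probability at least $\eta$ for infinitely many $n$. Since $\sum z_k^2\le\|y\|^2$, some $j\le n^{1/2}$ has $z_{j+1}^2\le\|y\|^2/n^{1/2}$. Lemma 5.1(i) gives $b(\lambda_j)=o_P(n)$, and so $\mathrm{GCV}_{d'}(\lambda_j)\le\sigma^2+o_P(1)$. On the above event, both criteria decrease along the path up to step $K$. Therefore

$$\mathrm{GCV}_d(\widehat\lambda)\le \mathrm{GCV}_d(\lambda_K)=\mathrm{GCV}_{d'}(\lambda_K)\Big(\frac{n'-d'K}{n'-dK}\Big)^2\le\{\sigma^2+o_P(1)\}\{1-(d'-d)\eta\}^2 .$$

By (5.7), $\widehat g_n$ is not consistent.

(ii) There are at least a constant multiple of $n$ B-splines with disjoint supports, each built on $m+2$ consecutive candidates. Normalize them so that $\|B\|=1$. The variables $\langle e,B\rangle$ are independent and standard normal. If $\eta$ is small, then with probability tending to one we can select $\lfloor\eta n\rfloor$ of them with $\langle e,B\rangle^2\ge4d(m+2)$.

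Let $\lambda$ consist of their knots and $\lfloor n^{1/2}\rfloor$ nearly equispaced candidates. Then $b(\lambda)=o(n)$. With $\kappa=d(m+2)\eta<1/4$,

$$\mathrm{GCV}_d(\lambda^*)\le \mathrm{GCV}_d(\lambda)\le\sigma^2\frac{1-4\kappa}{(1-\kappa)^2}+o_P(1).$$

The fraction is less than one, and (5.7) applies. ∎

**Proof of Lemma 5.1.** (i) At most $(p+1)^{m+2}$ different B-splines can occur. By Condition 2, with probability tending to one they all satisfy $|\langle e,B\rangle|\le C(\log n)^{1/2}$. By Lemma 4.5(ii), so does every $\psi$ in that lemma. Hence

$$|\langle P_\lambda^\perp f,\phi_t\rangle|\le\|\phi_t\|\{Z(\lambda)+C(\log n)^{1/2}\}$$

for all $\lambda$ and all candidates $t$. Let $h$ be a polynomial of degree at most $m$ plus $\sum_t\beta_t\phi_t$. From $b(\lambda)=\langle P_\lambda^\perp f,f-h\rangle+\langle P_\lambda^\perp f,h\rangle$ we get

$$b(\lambda)\le\|f-h\|^2+2\{Z(\lambda)+C(\log n)^{1/2}\}\sum_t|\beta_t|\,\|\phi_t\| .$$

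On the original scale, approximate $g_0$ uniformly by a fixed smooth function. By Taylor's formula, that function is a polynomial of degree at most $m$ plus $\int_0^1\beta(t)(t-\cdot)_+^m\,dt$, with $\beta$ bounded. Rounding $t$ to the grid changes it by $O(1/p)$. For large $n$ this produces an $h$ with $\|f-h\|^2\le\eta n$ and $\sum|\beta_t|\,\|\phi_t\|\le C_\eta n^{1/2}$.

(ii) Here constants may also depend on $g_0/\sigma$. For an interval $G$, put

$$\mu(G)=|G|^{2m+3}\sup_G|f^{(m+1)}|^2\le C(k_n|G|/p)^{2m+3}. \tag{5.8}$$

To each gap between consecutive points of $\lambda\cup\{0,p\}$, attach the union $G$ of the supports of the B-splines that are nonzero on it. Each $G$ consists of at most $2m+1$ gaps, and each gap is used at most $2m+1$ times. The quasi-interpolant of $f$ in $S_\lambda$ has error at most $C|G|^{m+1}\sup_G|f^{(m+1)}|$ on the gap (de Boor (1978, Chapter XII)). Hence $b(\lambda)\le C\sum_G\mu(G)$.

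Let $C_0$ be a large constant. By (5.8), the $G$ with $|G|\le C_0p/k_n$ contribute $O(k_n)$ to this sum.

Consider any other $G$ with $\mu(G)>0$. Then $|G|>C_0$. By Condition 3, $G$ contains a dyadic interval $J$ without interior knots such that $|J|\ge c|G|$ and $|f^{(m+1)}|\ge c_3\sup_G|f^{(m+1)}|$ on $J$. We claim that

$$|\langle f,w_J\rangle|\ge c\,\mu(G)^{1/2}. \tag{5.9}$$

Choose one zero of $w_J$ at each sign change, and let $\pi$ be the monic polynomial with these zeros. Then $|\langle\pi,w_J\rangle|=\langle|\pi|,|w_J|\rangle>0$. By Lemma 4.3(i), $\pi$ has degree exactly $m+1$. Subtract from $f$ its interpolating polynomial at these zeros. Since $f^{(m+1)}$ has one sign on $J$, the remainder formula gives

$$|\langle f,w_J\rangle|\ge\inf_J|f^{(m+1)}|\ \langle|\pi|,|w_J|\rangle/(m+1)! .$$

Recall that $|w_J|\le C|J|^{-1/2}$. By (4.1), the points within $\eta|J|$ of the zeros carry at most $C(\eta+|J|^{-1})$ of $\|w_J\|^2$. This is at most $1/2$ when $\eta$ is a small constant and $C_0$ is large. The remaining points give $\langle|\pi|,|w_J|\rangle\ge c|J|^{m+3/2}$, which proves (5.9).

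By (5.1) and (5.9), $\mu(G)\le CZ(\lambda)^2+C\langle e,w_J\rangle^2$. Combine this with (5.8) and the inequality $\min(s,t)\le s^\gamma t^{1-\gamma}$ to obtain

$$\mu(G)\le CZ(\lambda)^{2\gamma}k_n|G|/p+C\langle e,w_J\rangle^2 .$$

The first terms sum to at most $Ck_nZ(\lambda)^{2\gamma}$. Each $J$ is used at most $2m+1$ times, and it belongs to the fixed family of $O(k_n)$ dyadic intervals of length at least $cC_0p/k_n$. The sum of $\langle e,w_J\rangle^2$ over this family has mean $O(k_n)$ and does not depend on $\lambda$. ∎

**Proof of Lemma 5.2.** This is a contour argument of the Peierls type, applied to the pieces defined in the proof of Lemma 4.1. The lengths of adjacent pieces differ by a factor of at most two. Indeed, if $J'$ is adjacent to $J$ and $|J'|\le|J|/4$, then the heavy parent $I$ of $J'$ has $I^*\subset J^*$, and $J$ would be heavy. Note also that $[0,1)$ is a piece.

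Let $M$ be the least power of two exceeding $m+1$, and let $\delta_0$ be a large power of two. Call a dyadic interval in $[0,p]$ of length at least $\delta_0$ *quiet* if one of its $M$ equal parts $J'$ has $|\langle y,w_{J'}\rangle|\le\eta$. By Lemma 4.3(iii), we can fix $\delta_0$ and $\eta$ so that this has probability at most $1/20$.

A piece $J$ that meets $[0,p]$ and has $|J|\ge\delta_0$ lies in $(0,p)$ and contains at most $m+1$ knots. One of its parts therefore contains no knot. Its parent is heavy, so (5.1) applies to that part with $H=4|J|$. Thus, if $d_0$ is small enough and $Z(\lambda)^2\le3d_0$, all such pieces are quiet.

Call a dyadic interval $J_0$ of length $2^j\delta_0$ *bad* if there are quiet intervals $J_0,J_1,\dots,J_j$, each adjacent on the left to the preceding one, with ratios of consecutive lengths in $\{1/2,1,2\}$. This notion does not involve $\lambda$. When $Z(\lambda)^2\le3d_0$, every piece in $[0,p]$ of length at least $\delta_0$ is bad, as one sees by following the pieces to its left.

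By independence, an interval of length $2^j\delta_0$ is bad with probability at most $3^j20^{-j-1}$. Let $L_j$ be the total length of these bad intervals. Then $EL_j\le p\,3^j20^{-j-1}$, and $\sum_jEL_j\le p/17$. For fixed $j$, the events involved have a bounded range of dependence, so $\mathrm{Var}(L_j)=O(p)$. Apply Chebyshev's inequality for $j\le j_0$ and Markov's inequality to the sum over $j>j_0$, and then let $j_0\to\infty$. This shows that $\sum_jL_j\le p/2$ with probability tending to one.

On that event, if $Z(\lambda)^2\le3d_0$, at least half of $[0,p]$ is covered by pieces shorter than $\delta_0$. Each point of such a piece is within $4\delta_0$ of a knot or an end point. Hence $8\delta_0(|\lambda|+2)\ge p/2$. ∎
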